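\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\top}}

\begin{document}
\title{Sharp Uniqueness Thresholds for\\ Randomized Prediction Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prediction games model a learner facing an attacker who perturbs the data, and they single out a classifier when their Nash equilibrium is unique. The known guarantees of uniqueness are only sufficient. Their explicit forms need strongly convex regularizers, and Rota Bul\`o et al.\ left open the case of the randomized support vector machine (SVM) with an unregularized bias. In this work, we determine the exact threshold on the attacker's regularization parameter for smooth convex losses. Above it, every randomized prediction game with the given parameters has a unique equilibrium, whatever the data and the dimension, and with or without a bias. Below it, some game has three. We also find the exact threshold for static games, which can be strictly lower. Finally, we prove uniqueness for the biased SVM game under an explicit condition, which is optimal up to an absolute constant in a small-noise regime. In this regime, Rosen's condition, on which the earlier guarantees rest, can require exponentially stronger regularization.
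\end{abstract}

\section{Introduction}

Spam filters and malware detectors are applied to data that an opponent has modified in order to defeat them. Since the work of Dalvi et al.~\cite{dalvi}, a common response has been to train the classifier as a player in a game. In the \emph{static prediction games} of Br\"uckner et al.~\cite{bs09,bks}, a learner chooses a linear classifier while a data generator perturbs the samples at a cost. The \emph{randomized prediction games} of Rota Bul\`o et al.~\cite{rpg} let both players draw their moves from parametrized distributions. These games are not zero-sum, so strategies from different equilibria need not be best responses to each other. A learner who wants to deploy an equilibrium strategy therefore needs to know whether the equilibrium is unique.

The uniqueness theorems of \cite{bks,rpg} rest on Rosen's condition~\cite{rosen}, which asks a weighted Jacobian of the game to be positive definite everywhere. They leave three gaps. First, the conditions stated in terms of the losses, in \cite{bks} and in the supplement of \cite{rpg}, require the two losses to have the same second derivative. Second, these conditions and \cite[Lem.~1]{rpg} require strongly convex regularizers. This excludes the game actually used in \cite{rpg}, whose SVM has an unregularized bias, and uniqueness for that game is posed there as an open problem. Third, none of the conditions comes with a converse.

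In this work we address all three. Let $n$ be the number of samples, $\ell_{l/d}$ the losses of the learner and the generator, and $\rho_{l/d}$ their regularization parameters. Let $W^2$ bound the second moment of the weight vector in every direction. Our main result is that the uniqueness threshold for $\rho_d$ is exactly
\[
\rho^*=\inf_{r>0}\frac1{4r}\left[\frac n{\rho_l}\sup\,(\ell_l'+r\ell_d')^2+W^2\sup\frac{(\ell_l''-r\ell_d'')^2}{\ell_l''}\right].
\]
For static games, the exact threshold has a single supremum, taken outside the infimum. This lowers the bound of \cite{bks} even for logistic losses, whose second derivatives agree.

For the biased SVM game, let $\sigma$ be the smallest standard deviation allowed for the bias, and let $W^2\le n/\rho_l$. If the data have radius $R$ and the bias noise dominates the other noise, then $\rho_d\ge 8nRW/(\rho_l\sigma)$ implies uniqueness. This becomes false when $8$ is replaced by $1/2000$. Without any bound on the data there is still a finite threshold, and it equals $\exp((2+o(1))/\sigma^2)$ as $\sigma\to0$.

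Sect.~\ref{sec:games} establishes the two exact thresholds, and Sect.~\ref{sec:svm} treats the SVM game. Sect.~\ref{sec:disc} compares the results with Rosen's condition and explains their scope. Sect.~\ref{sec:rel} reviews related work, and Sect.~\ref{sec:conc} lists open questions.

\section{Randomized Prediction Games}\label{sec:games}

Consider training samples $\hat x_1,\dots,\hat x_n\in\R^k$ with labels $y_i\in\{-1,+1\}$. The learner plays $(w,b)\in\R^k\times\R$, and the data generator plays perturbed samples $X=(x_1,\dots,x_n)\in\R^{kn}$. In terms of the margins $m_i=y_i(w\T x_i+b)$, their costs are
\[
c_l=\rho_l\Omega_l(w,b)+\sum_{i=1}^n\ell_l(m_i),\qquad
c_d=\rho_d\Omega_d(X)+\sum_{i=1}^n\ell_d(m_i),
\]
where $\rho_l,\rho_d>0$. We write $\|\cdot\|$ for the Euclidean norm and set
\[
\kappa=n/\rho_l,\qquad \alpha=-\ell_l',\qquad \beta=\ell_d',\qquad p=\ell_l'',\qquad q=\ell_d''.
\]
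A subscript $i$ on one of these four functions means evaluation at $m_i$.

\subsection{Definition of the game and existence of a Nash equilibrium}

In a randomized prediction game~\cite{rpg}, the players choose parameters $\theta_{l/d}$ in non-empty, compact, convex, finite-dimensional sets $\Theta_{l/d}$. These determine the distributions of $(w,b)$ and $X$, and each player minimizes its expected cost $\bar c_{l/d}=\E[c_{l/d}]$. A Nash equilibrium is a profile $\theta=(\theta_l,\theta_d)$ of mutual best responses.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[(i)]
\item $(w,b)=V_l\theta_l+v_l$ and $X=V_d\theta_d+v_d$. The random pairs $(V_l,v_l)$ and $(V_d,v_d)$ are independent, square integrable, and do not depend on $\theta$. Moreover, $V_{l/d}u=0$ almost surely only if $u=0$.
\item The losses are convex and $C^2$, with $p>0$ and $\ell_d$ non-constant.
\item $\Omega_l(w,b)-\frac12\|w\|^2$ and $\Omega_d(X)-\frac12\|X\|^2$ are convex and $C^2$.
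\item $\bar c_{l/d}$ are $C^2$ near $\Theta_l\times\Theta_d$, and may be differentiated twice under the expectation.
\item $\E[ww\T]\preceq W^2I$ for all $\theta_l\in\Theta_l$, where $W>0$.
\end{enumerate}
\end{assumption}

Item (i) is the reparametrization used in the supplement of \cite{rpg}, and it covers location-scale families. Item (iii) allows an unregularized bias. Other moduli of strong convexity can be absorbed into $\rho_{l/d}$. Each expected cost is continuous, and convex in its owner's parameter, so an equilibrium exists \cite[Thm.~1]{rpg}.

\subsection{Uniqueness of a Nash equilibrium}

Write $\Theta_l\times\Theta_d$ as a product of blocks $\Theta_1\times\dots\times\Theta_J$, each owned by one player. Let $g_j$ be the gradient of the owner's expected cost with respect to $\theta_j$. For a direction $u$, put
\[
Q_j(\theta,u)=u_j\T\,\mathrm Dg_j(\theta)\,u,
\]
and let $Q_l$ and $Q_d$ be the sums of the $Q_j$ over each player's blocks. Rosen's condition, as used in \cite[Thm.~2]{rpg}, asks for one $r>0$ such that $Q_l+rQ_d>0$ for all $\theta$ and all $u\ne0$. We use a weaker requirement, which is a block form of a classical result of Gale and Nikaido~\cite{gn}.

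\begin{lemma}\label{lem:gn}
If $\max_jQ_j(\theta,u)>0$ for every profile $\theta$ and every $u\neq0$, then there is at most one Nash equilibrium.
\end{lemma}
\begin{IEEEproof}
A square matrix $M$ is a P-matrix if and only if $\max_js_j(Ms)_j>0$ for all $s\ne0$. If a differentiable map $G$ on a closed rectangle has a P-matrix as its Jacobian everywhere, then the coordinatewise inequalities $t\ge t'$ and $G(t)\le G(t')$ force $t=t'$ \cite[Thms.~2 and 3]{gn}.

Let $\theta$ and $\theta+\Delta$ be distinct equilibria, and let $\mathcal I=\{j:\Delta_j\ne0\}$. For $t\in[0,1]^{\mathcal I}$, obtain $\theta(t)$ by adding $t_j\Delta_j$ to each block $j\in\mathcal I$ of $\theta$. Put $G_j(t)=\Delta_j\T g_j(\theta(t))$. Then $s_j(\mathrm DG\,s)_j=Q_j(\theta(t),u)$, where $u$ has blocks $s_j\Delta_j$ on $\mathcal I$ and vanishes elsewhere. Hence $\mathrm DG$ is a P-matrix. But optimality at the two equilibria gives $G(0)\ge0\ge G(1,\dots,1)$, a contradiction.
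\end{IEEEproof}

To compute the $Q_j$, let $(\delta w,\delta b)=V_lu_l$ and $(\delta x_1,\dots,\delta x_n)=V_du_d$, and define
\[
A_i=y_i(x_i\T\delta w+\delta b),\quad B_i=y_iw\T\delta x_i,\quad C_i=y_i\delta w\T\delta x_i,\quad D_i=A_i+B_i.
\]
The derivative of $m_i$ along $u$ is $D_i$, and those of $A_i$ and $B_i$ both equal $C_i$. Therefore
\begin{align}
Q_l&\ge\sum_i\E\big[\kappa^{-1}\|\delta w\|^2+p_iA_iD_i-\alpha_iC_i\big],\label{eq:Ql}\\
Q_d&\ge\sum_i\E\big[\rho_d\|\delta x_i\|^2+q_iB_iD_i+\beta_iC_i\big].\label{eq:Qd}
\end{align}
The threshold is built from the following quantities, which may be infinite:
\[
\tau(r)=\sup_{m\in\R}(\alpha-r\beta)^2,\qquad
\chi(r)=\sup_{m\in\R}\frac{(p-rq)^2}{p},\qquad
\rho^*=\inf_{r>0}\frac{\kappa\,\tau(r)+W^2\chi(r)}{4r}.
\]

\begin{theorem}[Exact threshold]\label{thm:main}
Fix losses as in Assumption~\ref{ass}(ii), the labels, and the numbers $n,\rho_l,\rho_d,W$.
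\begin{enumerate}[(i)]
\item If $\rho_d>\rho^*$, every game satisfying Assumption~\ref{ass} has a unique Nash equilibrium.
\item If $\rho_d<\rho^*$, some game satisfying Assumption~\ref{ass} has at least three. One can take $k=2$, $b=0$, $\Omega_l=\frac12\|w\|^2$ and $\Omega_d=\frac12\sum_i\|x_i-\hat x_i\|^2$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of (i)]
We have $p_iA_iD_i+rq_iB_iD_i=p_iD_i^2-(p_i-rq_i)B_iD_i$. Completing the squares in $D_i$ and $\delta w$ gives
\begin{equation}\label{eq:squares}
\kappa^{-1}\|\delta w\|^2+p_iA_iD_i-\alpha_iC_i+r(q_iB_iD_i+\beta_iC_i)
\ge-\frac\kappa4(\alpha_i-r\beta_i)^2\|\delta x_i\|^2-\frac{(p_i-rq_i)^2}{4p_i}B_i^2.
\end{equation}
Since $w$ and $\delta x_i$ are independent, $\E B_i^2\le W^2\E\|\delta x_i\|^2$. Hence
\[
Q_l+rQ_d\ge\Big(r\rho_d-\frac{\kappa\tau(r)+W^2\chi(r)}4\Big)\sum_i\E\|\delta x_i\|^2.
\]
Choose $r$ so that the first factor is positive, and suppose that $Q_l,Q_d\le0$. Then all $\delta x_i$ vanish, and \eqref{eq:Ql} becomes $0\ge\rho_l\E\|\delta w\|^2+\sum_i\E[p_iA_i^2]$. Thus $\delta w=0$, and $\delta b=0$ because $p>0$. So $u=0$, and Lem.~\ref{lem:gn} applies.
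\end{IEEEproof}

\begin{IEEEproof}[Proof of (ii)]
\emph{Step 1: a distribution that makes both bounds negative.} For $(m,A,B,C)\in\R^4$, let
\[
\psi_l=\kappa^{-1}C^2+p(m)A(A+B)-\alpha(m)C,\qquad
\psi_d=\rho_d+q(m)B(A+B)+\beta(m)C.
\]
We claim that some finitely supported distribution $\mathcal P$ on $\R^4$ satisfies
\begin{equation}\label{eq:P}
\E_{\mathcal P}\psi_l<0,\qquad \E_{\mathcal P}\psi_d<0,\qquad \E_{\mathcal P}B^2<W^2.
\end{equation}
Otherwise, the convex hull of the range of $(\psi_l,\psi_d,B^2-W^2)$ misses the open negative orthant. Separation then gives a non-zero $(r_0,r,\lambda)\ge0$ with
\[
r_0\psi_l+r\psi_d+\lambda(B^2-W^2)\ge0\quad\text{on }\R^4.
\]
Taking $A=B=C=0$ shows that $r\rho_d\ge\lambda W^2$. If $r=0$, then $\lambda=0$ and $\psi_l\ge0$, which fails at $(A,B,C)=(1,-2,0)$. So $r>0$. If $r_0=0$, the left side is affine in $C$ with slope $r\beta(m)$, which is non-zero for some $m$. So we may take $r_0=1$. Minimizing over $A$ and $C$ yields
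\[
r\rho_d-\lambda W^2-\frac\kappa4(\alpha-r\beta)^2+B^2\Big(\lambda-\frac{(p-rq)^2}{4p}\Big)\ge0
\quad\text{for all }m,B.
\]
Letting $B\to\infty$ gives $\lambda\ge\chi(r)/4$. Setting $B=0$ then gives $4r\rho_d\ge\kappa\tau(r)+W^2\chi(r)$, contrary to $\rho_d<\rho^*$.

\emph{Step 2: the game.} Draw $(m,A,B,C)$ from $\mathcal P$ with probability $1-\varepsilon$, and set it to $(m_0,A_0,0,0)$ otherwise. The learner chooses a scalar $t$, the generator chooses scalars $s_1,\dots,s_n$, and
\[
w=\big(B+tC,\ (m+tA)/L\big),\qquad x_i=y_i(s_i,L),\qquad \hat x_i=y_i(\hat s,L).
\]
The margins are $m+tA+(B+tC)s_i$. Let $G_l(t,s)=\frac1n\partial_t\bar c_l$ and $G_d(t,s)=\partial_{s_1}\bar c_d$, evaluated at $s_1=\dots=s_n=s$. At the origin,
\begin{align*}
G_l&=\E\big[\kappa^{-1}(BC+mA/L^2)-\alpha(m)A\big],&(\partial_t+\partial_s)G_l&=\E\psi_l+\E A^2/(\kappa L^2),\\
G_d&=-\rho_d\hat s+\E[\beta(m)B],&(\partial_t+\partial_s)G_d&=\E\psi_d.
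\end{align*}
We choose $\varepsilon,m_0,L,A_0,\hat s$ so that, at the origin,
\begin{equation}\label{eq:origin}
G_l=G_d=0,\qquad(\partial_t+\partial_s)G_l<0,\qquad(\partial_t+\partial_s)G_d<0,\qquad\E\|w\|^2<W^2.
\end{equation}
The equation $G_d=0$ determines $\hat s$. If $\alpha(m_0)\ne0$ and $L$ is large, $G_l=0$ determines $A_0$. As $L\to\infty$, we have $A_0\to(1-\varepsilon)a/(\varepsilon\alpha(m_0))$, where $a=\E_{\mathcal P}[BC/\kappa-\alpha(m)A]$. The last three quantities in \eqref{eq:origin} thus tend to
\[
(1-\varepsilon)\E_{\mathcal P}\psi_l+\frac{(1-\varepsilon)^2a^2}{\varepsilon}\frac{p(m_0)}{\alpha(m_0)^2},\qquad
(1-\varepsilon)\E_{\mathcal P}\psi_d+\varepsilon\rho_d,\qquad(1-\varepsilon)\E_{\mathcal P}B^2.
\]
Since $\alpha$ is strictly decreasing, it is bounded away from zero on some half-line. There $p/\alpha^2=(1/\alpha)'$ is integrable, so it takes arbitrarily small values. By \eqref{eq:P}, we obtain \eqref{eq:origin} by choosing first $\varepsilon$ small, then $m_0$, and then $L$ large.

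\emph{Step 3: three equilibria.} Let each $s_i$ range over a compact interval with $0$ and $\hat s$ in its interior. Since $\partial_sG_d>0$, the generator's best response to a small $t$ is $s_i=s(t)$, where $G_d(t,s(t))=0$. By \eqref{eq:origin}, $s(0)=0$ and $s'(0)>1$. Also $\partial_sG_l<-\partial_tG_l\le0$ at the origin. So $F(t)=G_l(t,s(t))$ satisfies $F(0)=0$ and $F'(0)<0$.

Take $\Theta_l=[-h,h]$, with $h$ so small that $F(h)<0<F(-h)$ and $\E\|w\|^2\le W^2$ on $\Theta_l$. By convexity, each $t\in\{-h,0,h\}$ is a best response to $s(t)$. Assumption~\ref{ass} holds, because the noise takes finitely many values and $\E_{\mathcal P}\psi_l<0$ rules out $(A,C)\equiv0$.
\end{IEEEproof}

If $\ell_l''=\ell_d''$, the choice $r=1$ gives the sufficient condition $\rho_l\rho_d>\frac n4\sup(\ell_l'+\ell_d')^2$. This is the condition of \cite{bks} for unit sample costs, with the supremum taken over all margins. The term $\chi$ measures the price of unequal second derivatives.

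\subsection{Uniqueness in static prediction games}

We call a game \emph{static} if the maps in Assumption~\ref{ass}(i) are deterministic and the samples are perturbed separately. The latter means that each $x_i$ has its own block of $\Theta_d$, and that $\Omega_d$ is a sum of functions of the individual $x_i$. Define the functions of the margin
\[
U=\kappa\alpha^2+W^2p,\qquad S=\kappa\alpha\beta+W^2q,\qquad V=\kappa\beta^2+W^2q^2/p,
\]
and let
\begin{equation}\label{eq:static}
\rho^\circ=\sup_{m}\inf_{r>0}\frac{\kappa(\alpha-r\beta)^2+W^2(p-rq)^2/p}{4r}=\sup_m\frac{\sqrt{UV}-S}2.
\end{equation}
The two expressions agree because the numerator in the first is $U-2rS+r^2V$.

\begin{theorem}[Exact threshold, static games]\label{thm:static}
Fix the same data as in Thm.~\ref{thm:main}. If $\rho_d>\rho^\circ$, every static game satisfying Assumption~\ref{ass} has a unique Nash equilibrium. If $\rho_d<\rho^\circ$, some such game has at least three.
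\end{theorem}
\begin{IEEEproof}
Let $\rho_d>\rho^\circ$ and fix a profile. For each $i$, choose $r_i>0$ that makes the first quotient in \eqref{eq:static} smaller than $\rho_d$ at $m_i$. The form $Q_i$ of the block of $x_i$ is at least the $i$th term of \eqref{eq:Qd}. By \eqref{eq:squares}, $Q_l+\sum_ir_iQ_i>0$ unless all $\delta x_i$ vanish. We conclude as in Thm.~\ref{thm:main}(i).

Let $\rho_d<\rho^\circ$. Choose $m$ and $B\in(0,W)$ such that $\sqrt{UV}-S>2\rho_d$, where $U,S,V$ are now computed with $B$ in place of $W$. In the variables $C$ and $D=A+B$,
\[
\psi_l=\kappa^{-1}\big(C-\tfrac12\kappa\alpha\big)^2+p\big(D-\tfrac12B\big)^2-\tfrac14U,\qquad\psi_d=\rho_d+qBD+\beta C.
\]
The minimum of $\psi_d$ over the ellipse $\{\psi_l\le0\}$ is $\rho_d+\frac12S-\frac12\sqrt{UV}<0$. So \eqref{eq:P} holds for a point mass. Use the game of Step~2 with $\varepsilon=0$, $L$ large and $\Omega_l=\frac12\|w-w_0\|^2$. Since $(A,C)\ne0$, we can choose $w_0$ so that $G_l$ vanishes at the origin. Then \eqref{eq:origin} holds, and Step~3 applies.
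\end{IEEEproof}

\textbf{Logistic losses.} Let $\ell_l(m)=\log(1+e^{-m})$ and $\ell_d(m)=\log(1+e^{m})$. Then
\[
\rho^*=\frac n{4\rho_l},\qquad\rho^\circ=\frac14\Big(\sqrt{\frac{\rho_l}n}+\frac1W\Big)^{-2}.
\]
The first value follows from $\tau(r)=\max(1,r^2)$ and $\chi(1)=0$. For the second, $\alpha+\beta=1$ and $p=q=\alpha\beta$ give $S=(\kappa+W^2)p$ and $UV-S^2=\kappa W^2p(1-4p)$. So $\sqrt{UV}-S\le2\rho$ is equivalent to
\[
\kappa W^2\le4\kappa W^2p+4\rho^2/p+4\rho(\kappa+W^2).
\]
The right side is at least $4\rho(\sqrt\kappa+W)^2$, with equality at $p=\rho/(\sqrt\kappa W)$. For the stated value of $\rho$, this $p$ is at most $1/16$ and is therefore attained. In particular, $\rho_d\ge W^2/4$ gives uniqueness in static games for all $n$ and $\rho_l$.

\textbf{Exponential losses.} For $\ell_l(m)=e^{-m}$ and $\ell_d(m)=e^m$, we have $\sqrt{UV}=S$ and $\tau\equiv\infty$. Hence $\rho^\circ=0$ and $\rho^*=\infty$. The static game always has a unique equilibrium, while no amount of regularization guarantees this under all randomizations.

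\section{Randomized Prediction Games for Biased Support Vector Machines}\label{sec:svm}

We now turn to the game of \cite[Sect.~III]{rpg}, with its exact expected costs.

\textbf{The learner and the data generator.} The costs are
\[
c_l=\frac{\rho_l}2\|w\|^2+\sum_i[1-m_i]_+,\qquad c_d=\frac{\rho_d}2\sum_i\|x_i-\hat x_i\|^2+\sum_i[1+m_i]_+.
\]
The coordinates of $w$, $b$ and the $x_i$ are independent Gaussians, and their owners choose the means and standard deviations. We take the strategy sets to be products. The mean $\mu$ of $w$, the mean of $b$, and the mean $\nu_i$ of each $x_i$ range over compact convex sets. Each standard deviation ranges over a compact interval in $[0,\infty)$, whose left end we call its \emph{floor}. This includes the box constraints in the experiments of \cite{rpg}.

Let $\sigma>0$ be the floor of the bias. Let $s_w$ and $s_x$ be the largest floors of the weights and of the features. Put $P=1/(\sqrt{2\pi}\sigma)$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

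\begin{lemma}\label{lem:floor}
At every equilibrium, all standard deviations equal their floors. The equilibria correspond one-to-one to those of a \emph{reduced game} in the means, which has a deterministic bias $b$ and losses with
\[
\alpha=\Phi\Big(\frac{1-m}\sigma\Big),\quad\beta=\Phi\Big(\frac{1+m}\sigma\Big),\quad
p=Pe^{-(1-m)^2/(2\sigma^2)},\quad q=Pe^{-(1+m)^2/(2\sigma^2)}.
\]
\end{lemma}
\begin{IEEEproof}
Write a coordinate as its mean plus $s\xi$, with $\xi$ standard normal. Its owner's expected loss is convex and even in $s$, hence non-decreasing for $s\ge0$. For a weight or a feature, the regularizer makes the increase strict. For the bias it is strict because $\frac{d}{ds}\E[a+s\xi]_+=\varphi(a/s)>0$. So the floors are strictly dominant. Averaging the two hinge losses over the bias noise gives the stated derivatives.
\end{IEEEproof}

From now on we work in the reduced game. Let $W$ and $R$ satisfy $RW\ge1$ and, for all feasible means,
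\[
\|\mu\|^2+s_w^2\le W^2,\qquad\|\nu_i\|^2+s_x^2\le R^2.
\]
As $\alpha,\beta,p,q$ are bounded, Assumption~\ref{ass} holds. Let $\eta\ge1$ be the least number such that, at every profile and for every $i$,
\[
\operatorname{Var}(m_i)\le\eta^2\sigma^2,\qquad s_w\|1-m_i\|_{L^2}\le\eta\sigma W,\qquad s_x\|1-m_i\|_{L^2}\le\eta\sigma R.
\]
Thus $\eta$ compares the remaining noise with the bias noise. It is finite by compactness, and it equals $1$ when $s_w$ and $s_x$ are small enough. If everything but $\sigma\le1$ is fixed, then $\eta=O(1/\sigma)$.

\subsection{Uniqueness of a Nash equilibrium}

\begin{theorem}[Uniqueness with an unregularized bias]\label{thm:svm}
The SVM game has a unique Nash equilibrium under either of the following conditions:
\begin{enumerate}[(a)]
\item $\displaystyle\rho_d>\tfrac14\,e^{2/\sigma^2}\big(\kappa+PW^2\big)$;
\item $\sigma\le1$ and $\displaystyle\rho_d\ge8\,\eta^{3/2}\,\frac{RW}\sigma\,\max(\kappa,W^2)$.
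\end{enumerate}
\end{theorem}

Condition (a) involves neither the data nor the dimension. For (b) we need two estimates. The first is the standard transportation argument~\cite[Ch.~4]{blm}. The second says that a margin cannot concentrate near both hinges.

\begin{lemma}\label{lem:est}
At every profile and for every $i$:
\begin{enumerate}[(i)]
\item if $N$ is a centered Gaussian variable with standard deviation $s$, possibly dependent on $m_i$, then $|\E[p_iN]|\le(s/\sigma)\|1-m_i\|_{L^2}\,\E p_i$;
\item $\min(\|p_i\|_{L^2},\|q_i\|_{L^2})\le\eta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Let $M=\|1-m_i\|_{L^2}$ and $T=\E[p_iN]/\E p_i$. Jensen's inequality gives $\E p_i\ge Pe^{-M^2/(2\sigma^2)}$. Applying it again and using $p_i\le P$, we get for all real $\lambda$
\[
e^{\lambda T}\le\frac{\E[p_ie^{\lambda N}]}{\E p_i}\le\exp\Big(\frac{\lambda^2s^2}2+\frac{M^2}{2\sigma^2}\Big).
\]
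Optimizing over $\lambda$ gives $|T|\le sM/\sigma$.

(ii) Suppose that $\E m_i\le0$. By Chebyshev's inequality, $\Pr(m_i\ge\frac12)\le4\eta^2\sigma^2$. For $m<\frac12$ we have $p(m)\le\varphi(\frac1{2\sigma})/\sigma\le2\varphi(1)<\frac12$. So $\E p_i^2\le2\eta^2/\pi+\frac14\le\eta^2$. If $\E m_i\ge0$, the same argument applies to $q_i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:svm}]
(a) We have
\[
q^2/p=P\exp\Big(\frac{8-(m+3)^2}{2\sigma^2}\Big)\le Pe^{4/\sigma^2}.
\]
Take $r=e^{-2/\sigma^2}$. Then $\tau(r)\le1$ and $(p-rq)^2/p\le\max(p,r^2q^2/p)\le P$. So $\rho_d>\rho^*$, and Thm.~\ref{thm:main} applies.

(b) We use Lem.~\ref{lem:gn} with the blocks $\mu,b,\nu_1,\dots,\nu_n$. Here the increments $\delta w,\delta b,\delta x_i$ are deterministic. Suppose that all the block forms are non-positive. We must show that the increments vanish. Put
\[
v=\max_i\|\delta x_i\|,\qquad Z=R\|\delta w\|+Wv.
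\]
We use $p,q\le P\le0.4/\sigma$. We also use $\|G\|_{L^4}^2\le\sqrt3\|G\|_{L^2}^2$, which holds for any Gaussian $G$, and so for $B_i$ and $D_i$.

\emph{The bias.} The form of this block is $\delta b\sum_i\E[p_i(\delta b+Y_i)]$, where $Y_i=x_i\T\delta w+w\T\delta x_i$. The variable $Y_i$ is Gaussian, with $\|Y_i\|_{L^2}\le Z$ and standard deviation at most $s_x\|\delta w\|+s_wv$. By Lem.~\ref{lem:est}(i), $|\E[p_iY_i]|\le(1+\eta)Z\,\E p_i$. Since the form is non-positive and $\sum_i\E p_i>0$,
\begin{equation}\label{eq:bias}
|\delta b|\le2\eta Z,\qquad\text{and hence}\qquad\|D_i\|_{L^2}\le3\eta Z.
\end{equation}
The curvature $\sum_i\E p_i$, which can be exponentially small, has cancelled from this bound.

\emph{The samples.} The form of the block $\nu_i$ is the $i$th term of \eqref{eq:Qd}. By H\"older's inequality,
\[
\rho_d\|\delta x_i\|^2\le\|\delta w\|\|\delta x_i\|+\|q_i\|_{L^2}\|B_i\|_{L^4}\|D_i\|_{L^4}.
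\]
With \eqref{eq:bias} and $\|B_i\|_{L^2}\le W\|\delta x_i\|$, this gives
\begin{equation}\label{eq:sample}
\rho_d\|\delta x_i\|\le\|\delta w\|+3\sqrt3\,\eta WZ\|q_i\|_{L^2}.
\end{equation}
If $Wv>R\|\delta w\|$, then $Z\le2Wv$ and $\|\delta w\|\le W^2v$. Then \eqref{eq:sample} gives $\rho_d\le5.2\,\eta W^2/\sigma$, contrary to (b). So $Z\le2R\|\delta w\|$. If $\delta w=0$, all increments vanish. Otherwise normalize $\|\delta w\|=1$ and put $\Lambda=\eta RW/(\sigma\rho_d)$. By \eqref{eq:sample},
\[
\|\delta x_i\|\le\sigma\Lambda\big(1+10.4\|q_i\|_{L^2}\big)\le5.2\,\Lambda.
\]
We claim that $\|p_i\|_{L^2}\|\delta x_i\|^2\le28\,\eta\Lambda^2$. If $\|p_i\|_{L^2}\le\eta$, this follows from $5.2^2<28$. Otherwise $\|q_i\|_{L^2}\le\eta$ by Lem.~\ref{lem:est}(ii), and the product is at most $(0.4/\sigma)(11.4\,\eta\sigma\Lambda)(5.2\,\Lambda)<28\,\eta\Lambda^2$.

\emph{The learner.} We have $A_iD_i=D_i^2-B_iD_i\ge-B_i^2/4$, and
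\[
\tfrac14\E[p_iB_i^2]\le\tfrac{\sqrt3}4W^2\|p_i\|_{L^2}\|\delta x_i\|^2\le13\,\eta W^2\Lambda^2.
\]
Condition (b) says that $\Lambda\le1/(8\sqrt\eta\max(\kappa,W^2))$. So \eqref{eq:Ql} gives
\[
\frac{Q_l}n\ge\frac1\kappa-5.2\,\Lambda-13\,\eta W^2\Lambda^2\ge\frac1\kappa\Big(1-\frac{5.2}8-\frac{13}{64}\Big)>0.
\]
This is impossible, since $Q_l$ is the sum of two non-positive forms.
\end{IEEEproof}

\subsection{Games with several Nash equilibria}

The games in Thm.~\ref{thm:main}(ii) are not Gaussian, so the sharpness of Thm.~\ref{thm:svm} needs its own construction.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix a multiple $n$ of $80$, and fix $\rho_l$ and $W$ with $W^2\le\kappa$. For all sufficiently small $\sigma$, in each of the following cases there is an SVM game in $\R^2$, with positive floors, that has two equilibria with different mean weight vectors:
\begin{enumerate}[(a)]
\item $\rho_d=\frac1{36}W\sqrt{\kappa P}\,e^{2/\sigma^2}$, with no prescribed bound on the data;
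\item $\rho_d=\kappa RW/(2000\,\sigma)$, with any fixed radius $R\ge160/W$ and with $\eta=1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Replacing $(w,x,\rho_l,\rho_d)$ by $(w/\omega,\omega x,\omega^2\rho_l,\rho_d/\omega^2)$ preserves the costs and the statement. So let $W=2$. Put $\lambda=40/\kappa\le10$ and $\epsilon=1/\rho_d$, and note that $\epsilon\to0$ as $\sigma\to0$. Let $e_1,e_2$ be the standard basis. We first set the floors of the weights and features to zero.

\emph{Step 1: the data.} In case (a), let $t=3$, $\gamma=18/\sqrt\kappa$ and $H=\gamma/(2\sqrt{p(-3)})$. In case (b), let $t=1$ and $H=R/2\ge40$. Define $t'>0$ and $H'$ by
\[
t'\alpha(-t')=19-t\alpha(-t)-\lambda,\qquad H'\alpha(-t')=19+H\alpha(-t).
\]
The first right side lies in $[6,19]$, so $t'\in[6,20]$ for small $\sigma$. Set
\[
z_1=(1,1),\qquad z_2=(-t,H),\qquad z_3=(-t',-H'),\qquad(n_1,n_2,n_3)=(38,1,1).
\]
A subscript $j$ on $\alpha,\beta,p,q$ now means evaluation at $e_1\T z_j$. Since $\alpha_1=\frac12$,
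\begin{equation}\label{eq:stat}
\lambda e_1=\sum_jn_j\alpha_jz_j.
\end{equation}
Let $\hat z_j=z_j+\epsilon\beta_je_1$. The training set has $nn_j/80$ copies of each of $(\hat z_j,+1)$ and $(-\hat z_j,-1)$. Let $\mu$ range over the centered disc $\mathcal M$ of radius $3/2$, and $b$ over $[-1,1]$. Let the $\nu_i$ range over a centered disc with all $z_j,\hat z_j$ in its interior. In case (b), radius $0.9R$ suffices for small $\sigma$, since $t'\le R/4$ and $H'\le H+20\le3R/4$.

\emph{Step 2: a planar fixed-point problem.} The generator has a unique best response to $(\mu,0)$. Let $F(\mu)$ be $\frac{40}n\nabla_\mu\bar c_l$ at the resulting profile. Mirrored samples receive mirrored responses, so $\partial_b\bar c_l=0$ there. By convexity, every fixed point of
\[
T(\mu)=\Pi_{\mathcal M}(\mu-F(\mu))
\]
gives an equilibrium, where $\Pi_{\mathcal M}$ is the projection onto $\mathcal M$.

For $\mu$ near $e_1$, the response $z_j(\mu)$ solves $z=\hat z_j-\epsilon\beta(\mu\T z)\mu$, and $z_j(e_1)=z_j$. Also $F(\mu)=\lambda\mu-\sum_jn_j\alpha(\mu\T z_j(\mu))z_j(\mu)$, so $F(e_1)=0$ by \eqref{eq:stat}. By implicit differentiation, $\mu\T z_j(\mu)$ has gradient $(z_j-\epsilon\beta_je_1)/(1+\epsilon q_j)$ at $e_1$. Therefore
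\[
\mathrm DF(e_1)=\Big(\lambda+\epsilon\sum_jn_j\alpha_j\beta_j\Big)I+\sum_jn_jK_j,\qquad
K_j=\frac{(p_jz_j+\epsilon\alpha_jq_je_1)(z_j-\epsilon\beta_je_1)\T}{1+\epsilon q_j}.
\]

\emph{Step 3: the determinant is negative.} Let $\sigma\to0$, and put $d=(1,-1)$. We have $K_1=P\,a\tilde a\T$ with $a,\tilde a\to z_1$ and $P\to\infty$. Also $K_3\to0$, because $p_3,q_3\le Pe^{-12/\sigma^2}$ and $\|z_3\|=O(e^{4/\sigma^2})$.

In case (a), $p_2=Pe^{-8/\sigma^2}$ and $q_2=Pe^{-2/\sigma^2}$, so $\epsilon q_2=\gamma\sqrt{p_2}\to0$. Hence
\[
K_2\to K=\big(\gamma e_1+\tfrac\gamma2e_2\big)\big(\tfrac\gamma2e_2\big)\T,\qquad d\T Kd=-\frac{\gamma^2}4=-\frac{81}\kappa<-2\lambda.
\]
In case (b), $p_2\to0$, and $\epsilon q_2$ equals the constant $g=12.5\lambda/(\sqrt{2\pi}H)\ge4\lambda/H$. As $4\lambda/H\le1$, we have $g/(1+g)\ge2\lambda/H$. Hence
\[
K_2\to K=\frac g{1+g}e_1z_2\T,\qquad d\T Kd=-\frac g{1+g}(1+H)<-2\lambda.
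\]
In both cases, $\mathrm DF(e_1)=N_\sigma+38P\,a\tilde a\T$, where $N_\sigma\to N=\lambda I+K$ and $d\T Nd<0$. Now
\[
\det\mathrm DF(e_1)=\det N_\sigma+38P\,\tilde a\T\operatorname{adj}(N_\sigma)\,a,
\]
and $z_1\T\operatorname{adj}(N)z_1=d\T Nd$. So the determinant is negative for small $\sigma$.

\emph{Step 4: a second equilibrium.} Fix such a $\sigma$. Near $e_1$ we have $\mu-T(\mu)=F(\mu)$, so $T$ has fixed-point index $-1$ on a small disc around $e_1$. A continuous self-map of $\mathcal M$ has total index $+1$, and the index is additive~\cite{gd}. Hence $T$ has a fixed point inside the small disc and another outside it.

Finally, give all weights and features a common floor $s>0$. The mirror symmetry persists. The map $T$ is jointly continuous in $(\mu,s)$, because the generator's best response is unique. For small $s$, the index on the small disc is therefore unchanged, the bounds $W$ and $R$ remain valid, and $\eta=1$.
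\end{IEEEproof}

Thus the exponent $2/\sigma^2$ in Thm.~\ref{thm:svm}(a) is optimal. For $\eta=1$ and $W^2\le\kappa$, Thm.~\ref{thm:svm}(b) is optimal up to an absolute constant in the range of Thm.~\ref{thm:sharp}.

\section{Discussion}\label{sec:disc}

Thm.~\ref{thm:main} shows that Rosen's condition, with the best weight $r$, loses nothing in the worst case over all randomizations. For the Gaussian SVM game, it can lose an exponential factor.

To see this, let $s_w=s_x=0$ and $\sigma\le1$. Let the means range over centered balls of radii $W$ and $R$, and let $b=0$ be feasible. Consider the two profiles with $\|\mu\|=W$, $b=0$ and $\nu_i=y_im\mu/W^2$, where $m=\pm1$. In the direction $\delta w=0$, $\delta b=D-B$, $\delta x_i=B\mu/W^2$,
\[
Q_l+rQ_d=n\big[pD^2-(p-rq)BD+r\rho_dB^2/W^2\big].
\]
This form is non-negative only if $\rho_d\ge W^2(p-rq)^2/(4rp)$. Use $m=1$ if $r\le e^{-1/\sigma^2}$, and $m=-1$ otherwise. In either case, Rosen's condition forces
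\[
\rho_d\ge\tfrac14(1-e^{-1})^2\,PW^2e^{1/\sigma^2}.
\]
For the same game, Thm.~\ref{thm:svm}(b) needs only $\rho_d$ of order $1/\sigma$. The computation also shows that convexity in each player's own strategy does not make the game monotone. Monotonicity must therefore be checked before invoking the extragradient guarantee in \cite[Sect.~II-D]{rpg}.

Rota Bul\`o et al.\ suggest uniqueness of the SVM solution~\cite{bc} as a possible weaker hypothesis. It is not enough by itself, as the data of Thm.~\ref{thm:sharp}(b) show. The ordinary SVM on these data has a unique weight vector, and $b=0$ is optimal by symmetry. By \eqref{eq:stat} and strong convexity, this weight vector tends to $e_1$ as $\sigma\to0$. Stationarity then forces the mean multiplier of the first group to tend to $\frac12$, so that group lies on the margin. The objective thus grows linearly in $|b|$, and the SVM solution is unique for small $\sigma$. Yet the game has two equilibria.

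Our thresholds are worst-case statements over a class of games. An individual game may have a unique equilibrium below them, and we make no claim at $\rho_d=\rho^*$ or $\rho_d=\rho^\circ$. Thm.~\ref{thm:svm} does not reach the small values of $\rho_d$ and $\sigma$ in the experiments of \cite{rpg}. Thm.~\ref{thm:sharp} indicates that a guarantee there would have to use more about the data than their radius.

\section{Related Work}\label{sec:rel}

The closest results are those of Br\"uckner et al.~\cite{bs09,bks} and Rota Bul\`o et al.~\cite{rpg}. We take from them the model, the reparametrization, and the separation of the Jacobian into first- and second-derivative terms. Giving each sample its own Rosen weight also goes back to \cite{bks}, where the weights are fixed by the sample costs. In Thm.~\ref{thm:static} they vary with the profile.

Later work studies uniqueness in other models, including regression with several learners~\cite{tong}, Bayesian regression games~\cite{guo}, and a zero-sum robustness game~\cite{balcan}. Shafiee et al.~\cite{shafiee} find many equilibria in a zero-sum distributionally robust SVM problem. Those differ in the adversary's strategy, whereas the equilibria of Thm.~\ref{thm:sharp} differ in the classifier. We are not aware of an earlier exact threshold for prediction games, or of a solution to the problem posed in \cite{rpg}.

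Replacing monotonicity by P-type conditions is standard for general games and variational inequalities~\cite{gn,fp,scutari,parise}, and recent variants appear in \cite{an,sharma}. Lem.~\ref{lem:gn} belongs to this line of work, and we claim no novelty for it. The separation step in Thm.~\ref{thm:main} follows the usual proof of the S-lemma~\cite{pt}, and the index count in Thm.~\ref{thm:sharp} is classical~\cite{gd}.

\section{Conclusions and Future Work}\label{sec:conc}

We have determined exact uniqueness thresholds for randomized and static prediction games, without assuming equal second derivatives or a regularized bias. We have also proved uniqueness for the biased SVM game under two explicit conditions, and given examples that match them.

Several questions remain. We do not know the correct dependence on $\eta$ in Thm.~\ref{thm:svm}(b). Strategy sets that couple means and variances fall outside Lem.~\ref{lem:floor} and need a separate analysis. Finally, it would be useful to find properties of the training set, such as near separability, that give uniqueness independently of $\sigma$.

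\end{document}
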